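# Decoy Expansion for Simultaneous Inference in Linear Models without Super-Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the covariance of the predictors is unknown, root-$n$ confidence intervals in a linear model with $a$ nonzero coefficients require $a\lesssim\sqrt n/\log p$ in the worst case. We show that this restriction disappears for every list of coefficient values, under almost every assignment of those values to the predictors. The values may have any signs and sizes, and the precision matrix may be dense. The usual debiased LASSO fails in this setting. Our method expands the model with artificial signals that hide the true ones, so that the error of a pilot estimator can be simulated. It runs in polynomial time and gives a Gaussian expansion for all $p$ coefficients at once when $a$ is linear in $n$ up to logarithms. A second estimator attains the exact range $a=o(n/\log p)$, even with $o(\sqrt n/\log p)$ further signals in arbitrary positions. Neither order can be improved in general.

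## 1. Introduction

Let a response vector $y\in\mathbb R^n$ and an $n\times p$ design matrix $X$, with $p\ge n$, satisfy
$$y=X\beta^*+\epsilon. \tag{1.1}$$
The rows of $X$ have an unknown covariance $\Sigma$ with inverse $\Omega$, and $\beta^*$ has at most $a$ nonzero entries. Our goal is simultaneous inference on $\beta^*$ when $a$ is nearly as large as $n$.

The low-dimensional projection (LDP), or debiased LASSO, of Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014) equals $\beta^*$ plus a Gaussian vector plus a remainder of order $a\log p/n$. The remainder is negligible under the super-sparsity condition $a=o(\sqrt n/\log p)$. Cai and Guo (2017) proved that this order cannot be improved uniformly when $a\le p^\gamma$, $\gamma<1/2$. Xie and Huang (2026) treat general contrasts.

Three kinds of work look past this barrier.

(i) The first uses information about the design. This may be a known covariance or a sparse precision matrix (Javanmard and Montanari, 2018; Bellec and Zhang, 2022; Bradic, Fan and Zhu, 2022), or rotational invariance (Li and Sur, 2023; Yan, Li and Liu, 2026). With neither such information nor sparsity, the root-$n$ rate is lost when $p/n$ stays above one (Lu, 2026).

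(ii) The second restricts the weak signals; see, for example, Li et al. (2021). The method of contraction and expansion (MOCE) of Wang, Zhou, Tang and Song (2019) enlarges a LASSO model, partly by randomly chosen predictors, and aims at the range $a=o(n/\log p)$. Its theory assumes that the signals left outside the expanded model have norm $o_p(n^{-1/2})$. By the bound of Cai and Guo, no method can reach this range for all sparse vectors.

(iii) The third regards $\beta^*$ as generic. Candès and Plan (2009) use random supports and random signs to study prediction and selection under incoherence. Mukherjee, Sen and Sen (2023) estimate an i.i.d. prior by empirical Bayes. Treating all of $\beta^*$ as a random effect gives a linear estimator, but its variance grows with $\|\beta^*\|_2^2$.

The simulations of Wang et al. place positive coefficients at random positions. We prove that their target range is attainable under random positions alone, with no restriction on weak signals. Our construction changes their random expansion in one respect: it adds random *effects* to the response, rather than random predictors to the fit.

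The contributions are as follows.

(i) A polynomial-time estimator has remainder of order $\sqrt a/n$, up to logarithms, in all $p$ coordinates at once. Its variances are asymptotically at most $\sigma^2\Omega_{kk}/n$. This holds for every list of values and all but a polynomially small fraction of its orderings (Theorem 5.1). To our knowledge, no earlier result reaches nearly linear sparsity with unknown dense $\Omega$ and unrestricted coefficient values.

(ii) Without a computational constraint, the range is exactly $a=o(n/\log p)$, and $a_0=o(\sqrt n/\log p)$ further signals may be placed arbitrarily (Theorem 5.2). This class contains the whole super-sparse class.

(iii) In that class the minimax interval length is of order $n^{-1/2}+a_0\log p/n$, whatever $a\le cn/\log p$ may be. The root-$n$ rate is lost when $a\log p/n\to\infty$ (Theorem 5.3). As in Cai and Guo, the lower bounds assume sparsity at most $p^\gamma$.

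Section 2 fixes notation and Section 3 gives preliminary results. Section 4 constructs the estimator, Section 5 states the main results, and Section 6 discusses them. The longer proofs are in the Appendices.

## 2. Notation

We write $\|\cdot\|_q$ for vector norms, $\|\cdot\|_0$ for the number of nonzero entries, and $e_k$ for the $k$th basis vector. For $b\in\mathbb R^p$ and a permutation $\pi$, put $(b_\pi)_k=b_{\pi(k)}$. The maps
$$\operatorname{clip}_t(x)=\max\{-t,\min(x,t)\},\qquad \operatorname{soft}_t(x)=x-\operatorname{clip}_t(x)$$
act coordinatewise. Let $\ell=\lceil\log p\rceil$.

The letters $c,C$ denote positive constants that depend only on the fixed parameters of a statement. An event is *negligible* if its probability is at most $p^Ce^{-c\ell^2}$. This is eventually smaller than any fixed negative power of $p$.

## 3. Preliminary Results

**Assumption 1.** The rows $x_i$ of $X$ are i.i.d. with mean zero, $\Sigma\succeq K^{-1}I$, and $\|g^Tx_i\|_{\psi_2}\le K\|g\|_2$ for all $g$.

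**Assumption 2.** The error $\epsilon\sim N(0,\sigma^2I_n)$ is independent of $X$, and $\sigma\le1$.

**Assumption 3.** $\beta^*=b_\pi$, where $b$ is a fixed vector with $\|b\|_0\le a$, and $\pi$ is a uniform permutation independent of $(X,\epsilon)$.

The procedures use only the upper bounds $K$, $a\ge1$ and $\sigma\le 1$. Since $b$ is arbitrary, the results also cover every exchangeable law on $a$-sparse vectors.

We need two standard facts. The first follows from Rudelson and Zhou (2013), and the second is Bernstein's inequality.

**Lemma 3.1.** *Let $X$ have $m$ rows and satisfy Assumption 1, and put $S=X^TX/m$. There are positive constants $c,\phi_0,\phi$, depending only on $K$, with the following properties.*

*(i) If $s\log p\le cm$, then with probability at least $1-2e^{-cm}$,*
$$\phi_0\|g\|_2^2\le g^TSg\le\phi\|g\|_2^2\quad\text{whenever }\|g\|_1\le4\sqrt s\,\|g\|_2. \tag{3.1}$$

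*(ii) For fixed unit vectors $d,g$ and $x>0$,*
$$P\{|(S\Omega d-d)^Tg|>x\}\le2e^{-cm\min(x^2,x)}.$$

Let $\hat\beta_\lambda$ minimize $\|y-X\beta\|_2^2/(2m)+\lambda\|\beta\|_1$. The next lemma is also standard (Zhang and Huang, 2008; Bickel, Ritov and Tsybakov, 2009). A proof is in Appendix A.1.

**Lemma 3.2.** *Let $C_0=22\phi/\phi_0$. Suppose that (3.1) holds with $C_0s$ in place of $s$, that $\|\beta^*\|_0\le s$, and that $\|X^T\epsilon/m\|_\infty\le\lambda/2$. Then $h=\hat\beta_\lambda-\beta^*$ satisfies*
$$\|h\|_2^2+h^TSh\le Cs\lambda^2,\qquad \|h\|_0\le C_0s/2.$$

Random positions do not by themselves rescue the LDP.

**Proposition 3.1.** *Let the design be Gaussian with unit variances, $\Sigma_{1k}=1/(2\sqrt p)$ for $k>1$, and no other correlation. Let $\sigma=1$, and let $b$ have $a$ entries equal to $n^{-1/2}$ and the rest zero, where $\sqrt p\ll a\le\min(n,\sqrt{p\log p})$. Compute the LDP with LASSO and node-wise LASSO penalties $C\sqrt{\log p/n}$, with $C$ large. Then, for every ordering,*
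$$\sqrt n\,(\hat\beta^{\rm LDP}_1-\beta_1^*)=a/(2\sqrt p)+O_p(1)\to\infty .$$

*Proof.* All entries of $\Sigma\beta^*$ and all off-diagonal entries of $\Sigma$ are $O(\sqrt{\log p/n})$, and $\operatorname{var}(y_i)=O(1)$. By Bernstein's inequality and the KKT conditions, both LASSO fits vanish with probability tending to one. The LDP is then the slope of $y$ on the first column, which equals $(\Sigma\beta^*)_1+O_p(n^{-1/2})$. ∎

In this example the bias could be removed by adjusting for the sum of the columns. In general, the mean error of a pilot estimator varies across predictors and depends nonlinearly on the unknown $b$. Decoys remove the need to know that dependence.

## 4. The Decoy Method

Fix an integer $\nu\ge1$, which sets the failure probability. Throughout this section, $a\ell^{13}\le n$ and $n$ is large. Put
$$J=2(\nu+3)\ell,\qquad D=(2\nu+3)\ell,\qquad N=p^{2\nu+4},\qquad m=\lfloor n/(J\ell)\rfloor .$$
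Split the data into folds $(X_j,y_j)$ with errors $\epsilon_j$. Their sizes are $m_j=m$ for $j\le J$ and $m_{J+1}=n_0=n-Jm$, so that $n_0/n\to1$. Put
$$\tau_j=2^{J-j}/\sqrt m,\qquad t_j=\ell\tau_j,\qquad \mu_j=\ell/\sqrt{m_j}.$$

### 4.1 Model expansion by decoys

The pilot error will depend on a coefficient value $x$ only through a noisy version of
$$\Gamma(x)=\sqrt{4\phi+11}\;\big(\operatorname{clip}_{2t_j}(x)/\tau_j\big)_{j\le J}\in\mathbb R^J .$$
This curve is piecewise linear with $2J$ breakpoints. It is constant on each side of $[-2t_1,2t_1]$ and has length at most $CJ\ell$.

Divide $[-2t_1,2t_1]$ into at most $CJ\ell$ intervals, on each of which $\Gamma$ is affine with image of length at most one. Place $D$ Chebyshev nodes in each interval, and call all the nodes $x_1,\dots,x_L$. Then $\ell\le L\le C\ell^3$. Set
$$\rho=3a\ell L/p,\qquad M=20a\ell L^2 .$$
For large $n$ we have $3L\rho\le1$.

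Given $q\in\mathbb R_+^L$, a *decoy vector* $\delta$ is drawn as follows. Independently for each predictor $k$, a decoy $\delta_k=x_r$ is placed with probability $q_r$. With probability $q_0=1-\sum_rq_r$, no decoy is placed and $\delta_k=0$. We compare two experiments.

- In the **actual experiment**, $q$ is uniform on $[\rho,2\rho]^L$, and $v=\beta^*+\delta$.
- In the **reference experiment**, $q$ is uniform on $[\rho-\rho/L,\,2\rho+\rho/L]^L$, and $v=\delta$.

The reference experiment involves no unknown quantity. In either experiment, let $T$ be the set of predictors that carry a signal or a decoy. Define *marks* $W=(W_k)$, conditionally independent given $(v,T)$, by
$$W_k\sim N(\Gamma(v_k),I_J)\ \text{ for }k\in T,\qquad W_k=\star\ \text{ for }k\notin T,$$
where $\star$ is an extra symbol.

**Lemma 4.1.** *For every $b$ with $\|b\|_0\le a$ and every measurable $\varphi$ with values in $[0,1]$,*
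$$\{E_{\rm act}\varphi(W)\}^2\le30\,E_{\rm ref}\varphi(W)+4p\,4^{-D}.$$

The proof is in Appendix A.2. Thus an event concerning the marks that is rare in simulation is also rare for the real signal, whatever its values. A related device, hiding a histogram among random records, is used in differential privacy (Balle et al., 2019).

### 4.2 Contraction and debiasing

Let $\hat\beta_\lambda$ be the LASSO on all the data, with $\lambda=\ell/\sqrt n$. Draw $\delta$ as in the actual experiment and $\omega\sim U[0,1]$. Given $\omega$, draw independent noises
$$\eta^j\sim N(0,(\omega+m\tau_j^2)I_m),\qquad \zeta^j\sim N(0,\tau_j^2I_p).$$
Starting from $\hat v^0=\hat\beta_\lambda+\delta$, compute for $j=1,\dots,J$
$$\hat v^j=\operatorname{soft}_{t_j}\Big\{\hat v^{j-1}+\tfrac1mU_j^T\big(y_j+X_j\delta+\eta^j-X_j\hat v^{j-1}\big)+\zeta^j\Big\}.$$
The score matrices $U_j\in\mathbb R^{m_j\times p}$ are defined below. Remove the decoys by setting $\tilde\beta=\hat v^J-\delta$. With $U=U_{J+1}$, the estimator is
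$$\hat\beta=\tilde\beta+\tfrac1{n_0}U^T(y_{J+1}-X_{J+1}\tilde\beta). \tag{4.1}$$

Write $B_j=U_j^TX_j/m_j-I$, $\xi^j=\epsilon_j+\eta^j$ and $h^j=\hat v^j-v$. Then
$$z^j=-B_jh^{j-1}+U_j^T\xi^j/m+\zeta^j,\qquad h^j=\operatorname{soft}_{t_j}(v+z^j)-v, \tag{4.2}$$
and
$$\hat\beta-\beta^*=U^T\epsilon_{J+1}/n_0+R,\qquad R=-B_{J+1}h^J. \tag{4.3}$$

Given $\varsigma^2=\sigma^2+\omega$, the $\xi^j$ are independent $N(0,(\varsigma^2+m\tau_j^2)I_m)$ vectors. In the reference experiment we generate $\xi^j$ and $\zeta^j$ from the same formulas, with $\varsigma^2\sim U[0,2]$. The actual density of $\varsigma^2$ is at most twice its reference density.

In either experiment, put $c^0=0$ and $c^j=\operatorname{clip}_{2t_j}(v)$. The *clipped recursion* starts from $\bar h^0=0$ and is
$$\bar z^j=-B_j\bar h^{j-1}+U_j^T\xi^j/m+\zeta^j,\qquad \bar h^j=\operatorname{soft}_{t_j}(c^j+\bar z^j)-c^j. \tag{4.4}$$

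The scores are built successively. Given $U_1,\dots,U_{j-1}$, simulate $N$ fresh independent copies $g^1,\dots,g^N$ of $\bar h^{j-1}$ from the reference experiment. The $k$th column of $U_j$ minimizes $\|u\|_2$ subject to
$$|(X_j^Tu/m_j-e_k)^Tg|\le\mu_j\|g\|_2\quad\text{for all }g\in\{e_1,\dots,e_p,g^1,\dots,g^N\}. \tag{4.5}$$
If the program is infeasible, take $u=0$.

With the basis vectors alone, (4.5) is essentially the program of Javanmard and Montanari (2014). Training the matrices of a thresholding iteration on examples goes back to Gregor and LeCun (2010).

Let $\mathcal F=(X,U_1,\dots,U_{J+1})$. The scores use only $X$ and the simulations. Hence $\mathcal F$ is independent of $(\pi,\epsilon)$ and of the decoys and noises used on the real data.

**Lemma 4.2.** *Outside a negligible event, all the programs (4.5) are feasible and*
$$\|U_je_k\|_2^2/m_j\le\Omega_{kk}+\mu_j\quad\text{for all }j,k. \tag{4.6}$$
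*For a fresh draw from the reference experiment,*
$$\|B_j\bar h^{j-1}\|_\infty\le\mu_j\|\bar h^{j-1}\|_2\quad\text{for all }j\le J+1, \tag{4.7}$$
*except on a negligible event and an event of probability at most $pn/N$.*

*Proof.* Fix $j,k$, and let $g^{N+1}$ be the fresh copy of $\bar h^{j-1}$. Given the earlier designs and scores, $g^1,\dots,g^{N+1}$ are i.i.d. and independent of $X_j$. Since $m_j\ge\ell^2$, Lemma 3.1(ii) and a union bound show that, outside a negligible event, $u=X_j\Omega e_k$ satisfies the bound in (4.6) and all the constraints, including that for $g^{N+1}$.

The rest is the argument of Calafiore and Campi (2005). Suppose the program with $N+1$ simulated vectors is feasible. By the KKT conditions and Carathéodory's theorem, its minimizer is certified by at most $m_j$ constraints. So at most $m_j$ of the simulated vectors change the minimizer when deleted. By exchangeability, $g^{N+1}$ is among them with probability at most $m_j/N$. Otherwise $U_je_k$ satisfies the constraint for $g^{N+1}$. Sum over $j$ and $k$. ∎

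### 4.3 Computational complexity

The method uses one LASSO fit, $O(NJ^2)$ matrix-vector products, and $(J+1)p$ convex quadratic programs. Each program has at most $n$ variables and $2(N+p)$ linear constraints. For fixed $\nu$, and ignoring rounding as usual, the cost is polynomial in $p$.

## 5. Main Results

### 5.1 Asymptotic normality under Gaussian errors

**Theorem 5.1.** *Let Assumptions 1–3 hold with $a\ell^{13}\le n$. For $n$ larger than a constant depending on $(K,\nu)$, the estimator (4.1) satisfies*
$$\hat\beta-\beta^*=Z+R,\qquad Z\mid(\mathcal F,\pi)\sim N(0,\sigma^2U^TU/n_0^2).$$
*With probability at least $1-p^{-\nu}$,*
$$\|R\|_\infty\le C\frac{\sqrt{a\log^{13}p}}{n},\qquad c\le\frac{\|Ue_k\|_2^2}{n_0}\le\Omega_{kk}+\frac{\ell}{\sqrt{n_0}}\ \text{ for all }k. \tag{5.1}$$
*Consequently, for all but a fraction $p^{-\nu/2}$ of the permutations $\pi$, the bounds (5.1) hold with probability at least $1-p^{-\nu/2}$ at the fixed parameter $\beta^*=b_\pi$.*

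*Proof.* The law of $Z$ follows from (4.3). We have $\ell^3\le M\le Ca\ell^7$ and $m\ge cn/\ell^2\ge ca\ell^{11}$. Hence $M\log p=o(m)$, and $\mu_j\sqrt M\le1/16$ for large $n$. Put $\psi_j=\mu_{j+1}t_j\sqrt M$. Then
$$4\psi_j\le t_{j+1}/2\quad(j<J),\qquad 4\psi_J\le C\sqrt{a\ell^{13}}/n. \tag{5.2}$$

*Step 1: bounds common to both experiments.* Let $\mathcal D$ be the event that all programs are feasible, that (4.6) holds, and that every fold satisfies (3.1) with $s=M$. It depends only on $\mathcal F$, and its complement is negligible.

On $\mathcal D$, every entry of $B_j$ is at most $\mu_j$ in absolute value. In particular,
$$1-\mu_{J+1}\le(Ue_k)^TX_{J+1}e_k/n_0\le\|Ue_k\|_2\sqrt{\phi/n_0}.$$
With (4.6), this gives the second part of (5.1).

For the analysis only, draw independent vectors $\gamma^j$ that are standard Gaussian on $T$ and zero elsewhere. On $\mathcal D\cap\{|T|\le M\}$, outside a negligible event,
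$$\|U_j^T\xi^j/m+\zeta^j\|_\infty\le t_j/2,\qquad \|B_{j+1}\tau_j\gamma^j\|_\infty\le\psi_j\qquad(j\le J). \tag{5.3}$$
Indeed, the coordinates of these vectors are conditionally Gaussian, with standard deviations at most $Ct_j/\ell$ and $\psi_j/\ell$ respectively. For the first we used $\varsigma^2\le2\le2m\tau_j^2$.

*Step 2: the reference experiment.* Define
$$\mathcal G=\big\{|T|\le M,\ \ \|B_{j+1}(\bar h^j-\tau_j\gamma^j)\|_\infty\le3\psi_j\text{ for all }j\le J\big\}.$$
Suppose that $|T|\le M$ and that (4.7) and (5.3) hold. If $\|B_j\bar h^{j-1}\|_\infty\le t_j/2$, then $\|\bar z^j\|_\infty\le t_j$. So $\bar h^j$ vanishes off $T$ and is bounded by $2t_j$ on $T$. By (4.7), $\|B_{j+1}\bar h^j\|_\infty\le2\psi_j$.

Since $\bar h^0=0$, (5.2) and induction give this bound for every $j$, and $\mathcal G$ holds. The variable $|T|$ is conditionally binomial with mean at most $M/2$, so $P_{\rm ref}(|T|>M)\le e^{-M/6}$. Therefore
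$$P_{\rm ref}(\mathcal G^c)\le2p^{-2\nu-2}. \tag{5.4}$$

*Step 3: transfer to the actual experiment.* Fix $\mathcal F$ in $\mathcal D$, and consider
$$Y=\big(X_jc^{j-1}+\xi^j,\ \ c^j-c^{j-1}+\zeta^j,\ \ (c^j+\tau_j\gamma^j)_T\big)_{j\le J}.$$
By (4.4), the vectors $\bar v^j=\bar h^j+c^j$ satisfy $\bar v^0=0$ and
$$\bar v^j=\operatorname{soft}_{t_j}\Big\{-B_j\bar v^{j-1}+\tfrac1mU_j^T(X_jc^{j-1}+\xi^j)+(c^j-c^{j-1}+\zeta^j)\Big\}.$$
Also $\bar h^j-\tau_j\gamma^j=\bar v^j-(c^j+\tau_j\gamma^j)$. Thus $\mathcal G$ is determined by $(T,Y)$.

Suppose $|T|\le M$, and divide each block of $Y$ by its noise standard deviation. Given $(v,T,\varsigma)$, the result has law $N(H\Gamma_T,I)$, where $\Gamma_T=(\Gamma(v_k))_{k\in T}$ and the matrix $H$ depends only on $(X,T,\varsigma)$. For $c^0=0$ and arbitrary vectors $c^1,\dots,c^J$ supported on $T$,
$$\sum_j\frac{\|X_jc^{j-1}\|_2^2/m+\|c^j-c^{j-1}\|_2^2+\|c^j\|_2^2}{\tau_j^2}\le(4\phi+11)\sum_j\frac{\|c^j\|_2^2}{\tau_j^2}.$$
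So $H$ has operator norm at most one. The standardized $Y$ therefore has the same conditional law as $HW_T$ plus an independent $N(0,I-HH^T)$ vector.

It follows that $P(\mathcal G^c\mid\mathcal F)=E\varphi(W,\varsigma)$, with the same function $0\le\varphi\le1$ in both experiments. Here $\varphi=1$ when $|T|>M$. Replace the actual law of $\varsigma$ by its reference law, at the cost of a factor 2, and apply Lemma 4.1:
$$P_{\rm act}(\mathcal G^c\mid\mathcal F)\le2\big\{30P_{\rm ref}(\mathcal G^c\mid\mathcal F)+4p^{-2\nu-2}\big\}^{1/2}.$$
Jensen's inequality and (5.4) give $P_{\rm act}(\mathcal G^c\cap\mathcal D)\le16p^{-\nu-1}$.

*Step 4: removing the clipping.* On $\mathcal G$ and (5.3), we have $\|B_{j+1}\bar h^j\|_\infty\le4\psi_j$ for all $j$. By (5.2), $\|\bar z^j\|_\infty\le t_j$ for all $j$.

For $|z|\le t$, the quantity $\operatorname{soft}_t(x+z)-x=z-\operatorname{clip}_t(x+z)$ is unchanged when $x$ is replaced by $\operatorname{clip}_{2t}(x)$. Hence (4.2), started from $h^0=0$, coincides with (4.4). Its remainder is at most $4\psi_J$.

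*Step 5: the initial error.* The true starting error is $h^0=\hat\beta_\lambda-\beta^*$. By Lemmas 3.1 and 3.2, $\|h^0\|_1\le p$ outside a negligible event.

Starting (4.2) from $h^0$ is the same as starting it from zero with $(\eta^1,\zeta^1)$ replaced by $(\eta^1-X_1h^0,\ \zeta^1+h^0)$. Condition on the data and on all other random draws, which fixes $h^0$. On $\mathcal D$, the shift changes the Gaussian law of $(\eta^1,\zeta^1)$ by at most $Cp/\tau_1\le Cp^{-\nu-1}$ in total variation.

The total failure probability is thus at most $Cp^{-\nu-1}\le p^{-\nu}$. With (5.2), this proves (5.1). The last assertion follows from Markov's inequality. ∎

Any fixed number $k$ of entries of $b$ may also be pinned to prescribed positions, such as the coordinates of interest. The conditioning event has probability at least $p^{-k}$, so the failure probability becomes at most $p^{k-\nu}$.

### 5.2 Simultaneous confidence intervals

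Let $u_k=Ue_k$ and $\hat\sigma=\|y-X\hat\beta_\lambda\|_2/\sqrt n$. For a nonempty $G\subseteq\{1,\dots,p\}$, let $c_\alpha$ be the conditional $(1-\alpha)$ quantile of $\max_{k\in G}|u_k^Tg|/\|u_k\|_2$, where $g\sim N(0,I_{n_0})$.

**Corollary 5.1.** *Let Assumptions 1–3 hold, let $a\log^{14}p=o(n)$, and let $\sigma$ be bounded away from zero. Uniformly over $b$, $G$ and the non-exceptional permutations of Theorem 5.1,*
$$P\big\{|\hat\beta_k-\beta_k^*|\le c_\alpha\hat\sigma\|u_k\|_2/n_0\ \text{ for all }k\in G\ \big|\ \pi\big\}\to1-\alpha .$$
*The half-lengths are at most $(1+o_p(1))\,c_\alpha\sigma\sqrt{\Omega_{kk}/n}$.*

*Proof.* By (5.1), the standardized remainders are uniformly $o_p(\ell^{-1/2})$. By Lemma 3.2, $\hat\sigma/\sigma-1=O_p(\ell\sqrt{a/n})=o_p(1/\ell)$. Also $c_\alpha\le C\sqrt\ell$.

Nazarov's inequality (Chernozhukov, Chetverikov and Kato, 2017, Lemma A.1) states that the maximum of at most $2p$ jointly Gaussian $N(0,1)$ variables falls in any interval of length $x$ with probability at most $Cx\sqrt\ell$. Both perturbations therefore change the coverage by $o(1)$. The bound on the lengths follows from (5.1) and $n_0/n\to1$. ∎

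### 5.3 The full sparsity range

We now remove the extra logarithms and allow some signals to be aligned with the design.

**Assumption 4.** $\beta^*$ is obtained from the vector $b_\pi$ of Assumption 3 by overwriting the coordinates in a set $\mathcal A_0$, with $|\mathcal A_0|\le a_0$. The set and the new values are nonrandom, unknown and arbitrary.

Let $s=a+a_0$ and let $d$ be a unit vector. Split the data into a pilot fold $(X_1,y_1)$ of size $m\le n/2$ and a main fold $(X_2,y_2)$ of size $n_0=n-m$.

Write the pilot noise as $\sigma\xi$, with $\xi\sim N(0,I_m)$. Fit the LASSO on the pilot fold with $\lambda=C\sqrt{\log p/m}$. Take $C$ large enough that $\mathcal E=\{\|X_1^T\xi/m\|_\infty\le\lambda/2\}$ has probability tending to one.

Let $\theta\in\Theta$ collect $b$, $\mathcal A_0$, the values on $\mathcal A_0$, and $\sigma$. Let $h_\theta=h_\theta(\pi,\xi)$ be the LASSO error. Define the seminorm
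$$\|w\|_*=\sup_{\theta\in\Theta}\big(E\{(w^Th_\theta)^2\,1_{\mathcal E}\mid X_1\}\big)^{1/2}.$$
It involves no unknown parameter.

Put $\varrho=\lambda(\sqrt s+a_0\sqrt{\log p})$ and $w(u)=X_2^Tu/n_0-d$. Let $u$ minimize
$$\frac{\|u\|_2}{\sqrt{n_0}}+\frac{\sqrt n\,\|w(u)\|_*}{\min(1,\sqrt\varrho)}\quad\text{subject to }|w(u)^Td|\le\tfrac12, \tag{5.5}$$
and set
$$\hat\beta_d=d^T\hat\beta_\lambda+u^T(y_2-X_2\hat\beta_\lambda)/n_0 .$$
The program is convex, but we do not claim that it can be solved in polynomial time.

**Theorem 5.2.** *Let Assumptions 1, 2 and 4 hold. The following statements are uniform in $\theta$, $d$ and the design law.*

*(i) If $s\log p\le cn$ and $m=\lfloor n/2\rfloor$, then*
$$\hat\beta_d-d^T\beta^*=O_p\big(n^{-1/2}+a_0\log p/n\big).$$

*(ii) Let $a=o(n/\log p)$ and $a_0=o(\sqrt n/\log p)$. Choose $m=o(n)$ so that $\varrho\to0$. Then*
$$\hat\beta_d-d^T\beta^*=u^T\epsilon_2/n_0+o_p(n^{-1/2}).$$
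*The score $u$ depends only on $X$, and with probability tending to one*
$$c\le\|u\|_2^2/n_0\le d^T\Omega d+o(1).$$

The proof is in Appendix A.3. Its main point is that the law of the pilot error depends on $b$ only through its sorted values, and sorted vectors have small metric entropy. Part (ii) gives joint asymptotic normality for any fixed number of contrasts. By Markov's inequality, it holds at all but a vanishing fraction of orderings.

### 5.4 Length of confidence interval

Let $\mathcal L^*$ be the minimax expected length of level $1-\alpha$ intervals for $\beta_1^*$ under Assumptions 1, 2 and 4. Coverage and length are averaged over $\pi$. Take $\alpha<1/2$, and take $K$ large enough to admit all Gaussian designs with spectrum in $[1/2,2]$.

**Theorem 5.3.** *Let $1\le a,a_0\le p^\gamma$ for a fixed $\gamma<1/2$, and let $n$ be large.*

*(i) If $(a+a_0)\log p\le cn$, then $\mathcal L^*\asymp n^{-1/2}+a_0\log p/n$.*

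*(ii) In all cases, $\mathcal L^*\ge cn^{-1/2}\exp(c\,a\log p/n)$.*

The proof is in Appendix A.4.

## 6. Discussion

The square-root barrier is caused by alignment between the positions of the signals and the covariance of the predictors. Signals that may be so aligned cost $\log p/n$ each. Up to order $n/\log p$ randomly placed signals leave the rate unchanged, whatever their signs and strengths.

Random placement is an assumption about the data. Shuffling the columns does not enforce it, because that also permutes $\Sigma$. The exceptional orderings in Theorem 5.1 depend on the unknown design law, and the lower bound of Cai and Guo shows that they cannot be eliminated.

Our results are theoretical. We have not optimized the logarithmic powers or the degree of the running time, and we report no simulations. It remains open whether the exact range of Theorem 5.2 can be attained in polynomial time. We also have not treated non-Gaussian errors, whose law would have to be hidden as well.

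## Appendices

### A.1 Proof of Lemma 3.2

The KKT condition is
$$Sh=X^T\epsilon/m-\lambda\kappa, \tag{A.1}$$
where $\kappa$ is a subgradient of $\|\cdot\|_1$ at $\hat\beta_\lambda$. Let $\mathcal A$ be the support of $\beta^*$. Multiplying by $h$ gives
$$h^TSh\le\tfrac\lambda2\big(3\|h_{\mathcal A}\|_1-\|h_{\mathcal A^c}\|_1\big).$$
So $\|h\|_1\le4\sqrt s\|h\|_2$, and (3.1) yields $\phi_0\|h\|_2^2\le h^TSh\le9s\lambda^2/(4\phi_0)$.

If $\mathcal H$ is a set of at most $C_0s$ selected coordinates, then
$$|\mathcal H|\lambda^2/4\le\|(Sh)_{\mathcal H}\|_2^2\le\phi\,h^TSh .$$
Thus $|\mathcal H|\le9s\phi/\phi_0<C_0s-1$. The selected set itself must obey this bound, and so $\|h\|_0\le C_0s/2$. ∎

### A.2 Proof of Lemma 4.1

Let $f_x$ be the law $N(\Gamma(x),I_J)$ and $f_\star$ the point mass at $\star$. We identify laws with their densities. Given $q$, the reference marks are i.i.d. with law
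$$F_q=q_0f_\star+\sum_rq_rf_{x_r}.$$
Given $q$, the actual marks have law $P_q=E_\pi\bigotimes_kG_{\pi(k)}$. Here $G_i=F_q$ if $b_i=0$, and otherwise
$$G_i=q_0f_{b_i}+\sum_rq_rf_{b_i+x_r}.$$
Put $a'=\|b\|_0$ and $\bar G=p^{-1}\sum_iG_i$. Then $\bar G\ge(1-a'/p)F_q\ge F_q/2$.

*Step 1: from permutations to independent marks.* This step uses the permanent argument of Han and Niles-Weed (2024). The matrix $A_{ii'}=p^{-1}\int G_iG_{i'}/\bar G$ is positive semidefinite with row sums one. Write its eigenvalues as $\lambda_1=1,\lambda_2,\dots,\lambda_p$.

The indices with $b_i=0$ contribute at most one to $\operatorname{tr}A$. For every $x$ there is a node with $\|\Gamma(x)-\Gamma(x_r)\|_2\le1$, so
$$\int f_x^2/\bar G\le\frac2\rho\int f_x^2/f_{x_r}\le\frac{2e}\rho .$$
By convexity, the same bound holds for $G_i$ when $b_i\ne0$. Hence
$$\sum_{i\ge2}\lambda_i\le\frac{2ea}{p\rho}\le\frac12 .$$

Let $g$ be a circular complex Gaussian vector with covariance $A$. Expanding the square, and then using Wick's formula and the arithmetic–geometric mean inequality,
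$$\int\frac{P_q^2}{\bar G^{\otimes p}}=\frac{p^p}{p!}\operatorname{per}A=\frac{p^p}{p!}E\prod_i|g_i|^2\le\frac{E\|g\|_2^{2p}}{p!}.$$
Now $\|g\|_2^2$ is a sum of independent standard exponentials with weights $\lambda_i$. The last expression therefore equals
$$\sum_{k_1+\dots+k_p=p}\ \prod_i\lambda_i^{k_i}\le\prod_{i\ge2}(1-\lambda_i)^{-1}\le2 .$$
The Cauchy–Schwarz inequality gives
$$\{E_{\rm act}\varphi\}^2\le2E_q\int\varphi\,d\bar G^{\otimes p}. \tag{A.2}$$

*Step 2: reduction to the nodes.* As in the moment-matching approximation of Gaussian mixtures (Ghosal and van der Vaart, 2001), a few nodes suffice. Let $\Lambda(x)\in\mathbb R^L$ contain the Lagrange interpolation weights of $x$ in its interval, and zeros elsewhere. For $|x|>2t_1$, use the weights of the nearest endpoint.

These weights sum to one. The classical bound on the Chebyshev Lebesgue constant gives
$$\|\Lambda(x)\|_1\le1+\tfrac2\pi\log D\le\ell .$$

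Parametrize an interval affinely by $[0,1]$. The $D$th derivative of $f_x$ then has $L_1$ norm at most $E|\mathrm{He}_D(N(0,1))|\le\sqrt{D!}$, where $\mathrm{He}_D$ is the Hermite polynomial. The Chebyshev interpolation error on $[0,1]$ is at most $2\cdot4^{-D}/D!$ times the supremum of the $D$th derivative. Applying this to integrals of bounded test functions gives
$$\Big\|f_x-\sum_r\Lambda_r(x)f_{x_r}\Big\|_{L_1}\le2\cdot4^{-D}.$$

Define the affine map
$$\Psi(q)=\Big(1-\frac{a'}p\Big)q+\frac1p\sum_{i:b_i\ne0}\Big\{q_0\Lambda(b_i)+\sum_rq_r\Lambda(b_i+x_r)\Big\}.$$
Since $\|\Psi(q)-q\|_\infty\le2a\ell/p\le\rho/L$, the map takes the actual box into the reference box. In particular, $F_{\Psi(q)}$ is a probability law, even though the interpolation weights may be negative.

The laws $F_{\Psi(q)}$ and $\bar G$ give the same mass to $\star$, and $\|\bar G-F_{\Psi(q)}\|_{L_1}\le2\cdot4^{-D}$. Hence
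$$\int\varphi\,d\bar G^{\otimes p}\le\int\varphi\,dF_{\Psi(q)}^{\otimes p}+2p\,4^{-D}. \tag{A.3}$$

*Step 3: change of variables.* The linear part of $\Psi$ differs from the identity by a matrix whose columns have $\ell_1$ norm at most $3a\ell/p=\rho/L$. All its eigenvalues are thus within $\rho/L$ of one. Its determinant has modulus at least $(1-\rho/L)^L\ge1/2$.

So the density of $\Psi(q)$ is at most $2\rho^{-L}$. The reference density is $\rho^{-L}(1+2/L)^{-L}\ge e^{-2}\rho^{-L}$ on its box. Therefore
$$E_q\int\varphi\,dF_{\Psi(q)}^{\otimes p}\le2e^2E_{\rm ref}\varphi .$$
Combine this with (A.2) and (A.3), and note that $4e^2<30$. ∎

### A.3 Proof of Theorem 5.2

Fix a pilot design that satisfies (3.1) at level $C_0s$. This event has probability tending to one. Let $S=X_1^TX_1/m$. Since $\pi$ is uniform, we may restrict $\Theta$ to vectors $b=(b_1,\dots,b_a,0,\dots,0)$ with $b_1\ge\dots\ge b_a$.

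*Step 1: stability of the LASSO error.* Work on $\mathcal E$. Let $\beta,\beta'$ be $s$-sparse, with errors $h,h'$ and subgradients $\kappa,\kappa'$ under the same noise. By Lemma 3.2, $\Delta=h-h'$ is $C_0s$-sparse. By (A.1), $S\Delta=-\lambda(\kappa-\kappa')$, so
$$\phi_0\|\Delta\|_2^2\le\sum_k-\lambda(\kappa_k-\kappa'_k)\Delta_k. \tag{A.4}$$
The $k$th term is at most $2\lambda|\Delta_k|$. By monotonicity of the subgradient, it is also at most $|(S\Delta)_k|\,|\beta_k-\beta'_k|$. We draw three conclusions.

(a) If $\beta$ and $\beta'$ differ in $r$ coordinates, then $\|\Delta\|_2\le C\lambda\sqrt r$.

(b) For $0<\eta\le1$, take the grid $\pm\lambda\{(1+\eta)^i-1\}$, $i=0,1,\dots$, stopped when it first reaches $\lambda/\eta$. It has $Q\le C\eta^{-1}\log(e/\eta)$ points. If $\beta'$ is obtained by rounding $\beta$ toward zero onto this grid, then $\|\Delta\|_2\le C\eta\lambda\sqrt s$.

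To prove (b), note that only the set $\mathcal H=\{k:\beta_k\ne\beta_k',\ \kappa_k\ne\kappa_k'\}$ can contribute positively to (A.4). On $\mathcal H$ we have $|\beta_k'|\le|h_k|+|h_k'|$, since otherwise both estimates would have the sign of $\beta_k$.

By Lemma 3.2, at most $C\eta^2s$ elements of $\mathcal H$ therefore have $|\beta_k'|\ge\lambda/\eta$. They contribute at most $C\eta\lambda\sqrt s\,\|\Delta\|_2$. The other elements satisfy
$$|\beta_k-\beta'_k|\le\eta(\lambda+|\beta_k'|)\le\eta(\lambda+|h_k|+|h_k'|).$$
Since $|\mathcal H|\le s$ and $\|(S\Delta)_{\mathcal H}\|_2\le\phi\|\Delta\|_2$, their contribution has the same bound.

(c) If only the noise level changes, the same KKT argument gives $\phi_0\|\Delta\|_2^2\le|\sigma-\sigma'|\lambda\|\Delta\|_1/2$. Hence $\|\Delta\|_2\le C|\sigma-\sigma'|\lambda\sqrt s$.

*Step 2: a net.* Given $\theta$, make four changes.

1. Round all coefficient values as in (b).
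2. The sorted sequence $b_1,\dots,b_a$ is now determined by fewer than $Q$ breakpoints. Round each down to a multiple of $\lceil\eta^2a/Q\rceil$. This changes at most $\eta^2a$ entries and leaves at most $(1+Q/\eta^2)^Q$ possible sequences.
3. Round $\sigma$ down to a multiple of $\eta$.
4. If $\eta\ge\sqrt{a_0/s}$, replace $\mathcal A_0$ by the empty set.

The result $\theta'$ lies in a set $\Theta_\eta$ with
$$\log|\Theta_\eta|\le C\eta^{-1}\log^2(e/\eta)+Ca_0\log(p/\eta)\,1\{\eta<\sqrt{a_0/s}\}.$$
By (a)–(c), $\|h_\theta-h_{\theta'}\|_2\le C\eta\lambda\sqrt s$ on $\mathcal E$, for every $\pi$.

*Step 3: chaining.* Let $u^*=X_2\Omega d$ and $w^*=w(u^*)$. For a random vector $\Delta(\pi,\xi)$, write
$$[\Delta]=\big(E\{(w^{*T}\Delta)^21_{\mathcal E}\mid X\}\big)^{1/2}.$$
By Lemma 3.1(ii), $\|w^{*T}g\|_{L_q}\le C\|g\|_2\sqrt{q/n}$ for fixed $g$ and $2\le q\le Cn$. If $\|\Delta\|_2\le x$ on $\mathcal E$, Minkowski's integral inequality gives $\|[\Delta]\|_{L_q}\le Cx\sqrt{q/n}$. The maximum of at most $e^q$ such variables then has expectation at most $Cx\sqrt{q/n}$.

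Let $\theta_i\in\Theta_{2^{-i}}$ approximate $\theta$, for $0\le i\le I=\lceil\log_2\sqrt n\rceil$. Write
$$h_\theta=h_{\theta_0}+\sum_{i=1}^I(h_{\theta_i}-h_{\theta_{i-1}})+(h_\theta-h_{\theta_I}).$$
The term of level $i$ has norm at most $C2^{-i}\lambda\sqrt s$. As $\theta$ varies, it takes at most $e^{q_i}$ forms, where
$$q_i=C2^i(i+1)^2+Ca_0\log p\;1\{2^{-i}<\sqrt{a_0/s}\}\le Cn.$$
The last term has $\ell_1$ norm at most $Cs\lambda/\sqrt n$, and $E\|w^*\|_\infty\le C\sqrt{\log p/n}\le C/\sqrt s$. Summing,
$$E(\|w^*\|_*\mid X_1)\le\frac{C\lambda\sqrt s}{\sqrt n}\Big(1+\sum_i2^{-i}\sqrt{q_i}\Big)\le\frac{C\lambda(\sqrt s+a_0\sqrt{\log p})}{\sqrt n}=\frac{C\varrho}{\sqrt n}.$$

*Step 4: conclusion.* With probability tending to one, $u^*$ satisfies the constraint in (5.5). The minimum in (5.5) is therefore at most
$$\sqrt{d^T\Omega d}+o_p(1)+O_p\{\max(\varrho,\sqrt\varrho)\}.$$
Moreover,
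$$\hat\beta_d-d^T\beta^*=u^T\epsilon_2/n_0-w(u)^Th_\theta,\qquad E\{(w(u)^Th_\theta)^21_{\mathcal E}\mid X\}\le\|w(u)\|_*^2.$$
The error is thus $O_p\{(1+\varrho)/\sqrt n\}$, which proves (i).

If $\varrho\to0$, then $\sqrt n\,\|w(u)\|_*=O_p(\sqrt\varrho)$ and $\|u\|_2^2/n_0\le d^T\Omega d+o_p(1)$. The constraint gives $\|u\|_2\|X_2d\|_2\ge n_0/2$, and $\|X_2d\|_2^2\le Cn_0$ with probability tending to one. This proves (ii). ∎

### A.4 Proof of Theorem 5.3

For the upper bound in (i), center an interval of fixed length at the estimator of Theorem 5.2(i).

For the lower bound, take $b=0$. Cai and Guo (2017, Theorem 1) show that the minimax length for one coordinate is of order $n^{-1/2}+a_0\log p/n$ over $a_0$-sparse vectors, Gaussian designs with spectrum in $[1/2,2]$, and $\sigma\le1$. Their condition is $a_0\le c\min(p^{\gamma'},n/\log p)$ for some $\gamma'<1/2$, and it holds here.

For (ii) we use a second-moment argument of the kind in Verzelen (2012). Take a standard Gaussian design, $\sigma=1$, $\mathcal A_0=\{1\}$ and $\beta_1^*=t$. Let $b$ have $a$ entries equal to $x$, where
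$$V=1+ax^2=p^{(1/2-\gamma)a/n}.$$
Up to total variation $a/p$, we may take the support of these entries to be uniform in $\{2,\dots,p\}$. Let $P_t$ be the resulting law of the data. Let $Q_t$ be the law under $y=tXe_1+N(0,VI_n)$.

Let $O$ be the overlap of two independent supports. Gaussian integration gives
$$1+\chi^2(P_t\|Q_t)=E(1-x^2O/V)^{-n}\le E\,V^{nO/a}\le\exp\Big\{\frac{a^2V^{n/a}}{p-1}\Big\}\to1 .$$
The first inequality is the convexity of $-\log(1-x^2O/V)$ on $0\le O\le a$. The second bounds the hypergeometric moment generating function by the binomial one.

The Kullback–Leibler divergence between $Q_0$ and $Q_t$ is $nt^2/(2V)$. For $t=c\sqrt{V/n}$ with $c$ small, $P_0$ and $P_t$ are therefore within $1/2-\alpha$ in total variation. Under $P_0$, a valid interval then contains both $0$ and $t$ with probability at least $1/2-\alpha-o(1)$. Its expected length is at least $c\sqrt{V/n}$. ∎
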